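\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\mathbb{H}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\e}{\vec{e}}
\newcommand{\et}{\tilde{\vec{e}}}
\newcommand{\g}{\vec{g}}
\newcommand{\h}{\vec{h}}
\newcommand{\va}{\vec{a}}
\newcommand{\vu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\sh}{\hat{s}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\define}{\triangleq}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\begin{document}
\title{A Short Proof of a Corrected Convergence Theorem\\ for Modified Frame Reconstruction}
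\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modified frame reconstruction is iterative hard thresholding with a free step-length $\gamma$. Pope's main theorem bounds its error under any one of three restricted isometry conditions. We show that the theorem, as stated, is false under each of them, and we give a short, self-contained proof of a corrected version with the original rate and constants. The proof is Foucart's argument for unit step-length together with the expansion of one more square. That expansion removes the need to partition supports or to analyse the three conditions separately.

There are three corrections. We show that an upper bound on $\gamma$ and a change to the tail term cannot be avoided. The third correction affects only the last condition, and without it we prove the bound with weaker constants.
\end{abstract}

\section{Introduction}
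Compressive sensing seeks to recover a nearly sparse vector $\x\in\R^n$ from a few noisy linear measurements $\y=\Phi\x+\e$. One of the simplest methods is iterative hard thresholding (IHT), which takes a gradient step and then discards all but the largest entries. Blumensath and Davies \cite{BD} proved that it succeeds under a restricted isometry condition, with guarantees like those of CoSaMP \cite{NT}. Pope \cite{Pope} studied the iteration with a general step-length, under the name Modified Frame Reconstruction (MFR). Later Foucart \cite{Fou12} found a very short analysis of IHT, and sharper but longer analyses appear in \cite{Fou11,SL,ZL,Xie}.

Our subject is the main result of \cite{Pope}, Theorem 2 of that paper. It cannot be proved at its stated strength, because it has counterexamples in dimension three. We therefore prove a corrected statement, and we prove it as simply as we can. The argument needs only the definition of the restricted isometry constants and elementary linear algebra.

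\subsection{Paper Overview}
Section \ref{sec:background} recalls the restricted isometry constants. Section \ref{sec:mfr} describes the algorithm and Pope's claim; the corrected theorem and its entire proof are in Section \ref{sec:analysis}. Section \ref{sec:examples} gives the counterexamples. Section \ref{sec:comparison} compares the proof with earlier ones and says which ideas are borrowed.

\subsection{Notation}
A vector is $t$-sparse if it has at most $t$ non-zero entries. For an index set $\Gamma$, we obtain $\x_\Gamma$ from $\x$ by setting the entries outside $\Gamma$ to zero. The map $\Ht_t$ retains $t$ entries of largest magnitude, with ties broken arbitrarily, so $\Ht_t(\x)$ is a nearest $t$-sparse vector to $\x$. We abbreviate it to $\x^t$. The norms of $\x-\x^t$ do not depend on how ties are broken.

\section{Background}\label{sec:background}
Let $\Phi\in\R^{m\times n}$ and put $E\define\vec{I}-\Phi^\trans\Phi$. The \emph{restricted isometry constant} $\delta_t$ is the least number such that
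\begin{equation}\label{eq:rip}
  |\ip{\vu}{E\vu}|=\left|\nrm{\vu}^2-\nrm{\Phi\vu}^2\right|\le\delta_t\nrm{\vu}^2
  \qquad\text{for all $t$-sparse }\vu .
\end{equation}
It is non-decreasing in $t$. By \eqref{eq:rip}, each principal submatrix of the symmetric matrix $E$ of order at most $t$ has its eigenvalues in $[-\delta_t,\delta_t]$. Hence
\begin{equation}\label{eq:op}
  \nrm{(E\vu)_\Omega}\le\delta_t\nrm{\vu}
  \qquad\text{if }\supp(\vu)\subseteq\Omega\text{ and }|\Omega|\le t .
\end{equation}

\section{Reconstruction Algorithm}\label{sec:mfr}
\subsection{The MFR Algorithm and the Original Claim}
Given a step-length $\gamma>0$ and a sparsity estimate $\sh$, the MFR iterates are
\begin{equation*}
  \x^{(0)}=\vec{0},\qquad
  \x^{(k+1)}=\Ht_{\sh}\left[\x^{(k)}+\gamma\Phi^\trans\big(\y-\Phi\x^{(k)}\big)\right].
\end{equation*}
Theorem 2 of \cite{Pope} takes $\sh=s$ and $\y=\Phi\x+\e$, and assumes one of
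\begin{align*}
 &\text{(a)}\quad \gamma\ge\frac{1}{\delta_{3s}-\delta_{2s}+1}\quad\text{and}\quad\gamma\delta_{3s}\le\frac1{\sqrt{32}},\\
 &\text{(b)}\quad \gamma<\frac{1}{\delta_{3s}-\delta_{2s}+1}\quad\text{and}\quad\gamma(1-\delta_{2s})\ge1-\frac1{\sqrt{32}},\\
 &\text{(c)}\quad \frac34<\gamma(1-\delta_{2s})<1 .
\end{align*}
It claims that
\begin{equation}\label{eq:claim}
\begin{split}
  \nrm{\x^{(k)}-\x^s}\le{}&2^{-k}\nrm{\x^s}+4\gamma\sqrt{1+\delta_{2s}}\,\nrm{\e}\\
  &+4\gamma(1+\delta_{2s})\Big(\nrm{\x-\x^{2s}}+\frac{1}{\sqrt{2s}}\|\x-\x^{2s}\|_1\Big).
\end{split}
\end{equation}
We make three corrections, one for each of three faulty steps in \cite{Pope}.
\begin{enumerate}
\item \emph{We assume $\gamma\le1$}, which is automatic under (b). Lemma 6 of \cite{Pope} needs this, since it overlooks the negative eigenvalues of the submatrices of $\vec{I}-\gamma\Phi^\trans\Phi$. Without a further bound on $\gamma$ the iterates can diverge (Example \ref{ex:step}).
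\item \emph{We replace $\nrm{\x-\x^{2s}}$ by $\nrm{\x-\x^{s}}$}, leaving the $\ell_1$ term as it is. The original proof estimates $\y-\Phi\x^{2s}$ where $\y-\Phi\x^s$ is required, and \eqref{eq:claim} fails even for $\gamma\le1$ (Example \ref{ex:tail}).
\item \emph{We replace} (c) \emph{by}
\[
  \text{(c$'$)}\quad \frac34<\gamma(1-\delta_{3s})<1 .
\]
Lemma 8 of \cite{Pope} uses $\delta_{2s}$ where three supports are involved, and its one-step estimate is false (Example \ref{ex:order}). We return to (c) itself in Section \ref{sec:c}.
\end{enumerate}

\subsection{Analysis of Performance}\label{sec:analysis}
The analysis depends on a single number $\kappa\ge0$, given by
\begin{equation*}
  \kappa^2\define(1-\gamma)^2+2\gamma|1-\gamma|\,\delta_{s+\sh}+\gamma^2\delta_{s+2\sh}^2 .
\end{equation*}
Theorem \ref{thm:main} treats arbitrary signals. It will follow from Proposition \ref{prop:sparse}, which treats sparse ones and allows the sparsity to be overestimated.

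\begin{thm}\label{thm:main}
Let $\sh=s$ and $\y=\Phi\x+\e$. Suppose that $\kappa\le\frac14$; this holds whenever $\gamma\le1$ and one of {\upshape(a)}, {\upshape(b)} or {\upshape(c$'$)} is satisfied. Then for all $k\ge0$,
\begin{equation}\label{eq:main}
\begin{split}
  \nrm{\x^{(k)}-\x^s}\le{}&2^{-k}\nrm{\x^s}+4\gamma\sqrt{1+\delta_{2s}}\,\nrm{\e}\\
  &+4\gamma(1+\delta_{2s})\Big(\nrm{\x-\x^{s}}+\frac{1}{\sqrt{2s}}\|\x-\x^{2s}\|_1\Big).
\end{split}
\end{equation}
\end{thm}

\begin{prop}\label{prop:sparse}
Let $\y=\Phi\z+\et$, where $\z$ is $s$-sparse and $s\le\sh$. If $\kappa\le\frac14$, then for all $k\ge0$,
\begin{equation*}
  \nrm{\x^{(k)}-\z}\le2^{-k}\nrm{\z}+4\gamma\sqrt{1+\delta_{s+\sh}}\,\nrm{\et}.
\end{equation*}
\end{prop}

\begin{proof}
Put $\vv=\x^{(k)}-\z$ and $\vu=\x^{(k+1)}-\z$, and let $\Omega$ be the union of their supports. Then $\vu$ is $(s+\sh)$-sparse and $|\Omega|\le s+2\sh$. The vector being thresholded is $\z+\g$, where
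\begin{equation}\label{eq:g}
  \g=(1-\gamma)\vv+\gamma E\vv+\gamma\Phi^\trans\et .
\end{equation}
It is at least as close to $\x^{(k+1)}$ as to $\z$, that is, $\nrm{\g-\vu}^2\le\nrm{\g}^2$. Expanding this square and using the symmetry of $E$ gives
\begin{equation}\label{eq:first}
  \nrm{\vu}^2\le2\ip{\vu}{\g}=2\ip{(1-\gamma)\vu+\gamma(E\vu)_\Omega}{\vv}+2\gamma\ip{\Phi\vu}{\et}.
\end{equation}
Expanding a second square and using \eqref{eq:rip} and \eqref{eq:op} gives
\begin{equation}\label{eq:second}
\begin{split}
  \nrm{(1-\gamma)\vu+\gamma(E\vu)_\Omega}^2
  &=(1-\gamma)^2\nrm{\vu}^2+2\gamma(1-\gamma)\ip{\vu}{E\vu}+\gamma^2\nrm{(E\vu)_\Omega}^2\\
  &\le\kappa^2\nrm{\vu}^2 .
\end{split}
\end{equation}
Apply Cauchy--Schwarz to both terms of \eqref{eq:first} and cancel $\nrm{\vu}$. We get
\begin{equation}\label{eq:step}
  \nrm{\vu}\le\tfrac12\nrm{\vv}+2\gamma\sqrt{1+\delta_{s+\sh}}\,\nrm{\et},
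\end{equation}
which is also true if $\vu=\vec{0}$. The result follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first check the conditions. Let $\gamma\le1$. Each of (a) and (b) says which of the two non-negative numbers $1-\gamma+\gamma\delta_{2s}$ and $\gamma\delta_{3s}$ is the larger, and bounds that one by $1/\sqrt{32}$. So
\[
  \kappa^2\le(1-\gamma+\gamma\delta_{2s})^2+(\gamma\delta_{3s})^2\le\tfrac1{32}+\tfrac1{32}=\tfrac1{16}.
\]
Under (c$'$) we have $\kappa\le1-\gamma+\gamma\delta_{3s}<\frac14$.

Now apply Proposition \ref{prop:sparse} with $\z=\x^s$ and $\et=\e+\Phi(\x-\x^s)$. To bound $\et$, write $\x=\h_1+\h_2+\cdots$, where $\h_1=\x^s$, $\h_2$ holds the next $s$ largest entries, and so on, with $\h_i=\vec{0}$ once the entries run out. Every entry of $\h_{2j}$ has magnitude at most $\|\h_{2j-1}\|_1/s$. Since $4pq\le(p+q)^2$,
\[
  \nrm{\h_{2j}+\h_{2j+1}}^2\le2\nrm{\h_{2j}}^2\le\frac2s\|\h_{2j-1}\|_1\|\h_{2j}\|_1\le\frac1{2s}\|\h_{2j-1}+\h_{2j}\|_1^2 .
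\]
Use this for $j\ge2$, and use $\nrm{\h_2+\h_3}\le\nrm{\x-\x^s}$ for $j=1$. The triangle inequality and \eqref{eq:rip} then give
\begin{equation}\label{eq:tail}
  \frac{\nrm{\Phi(\x-\x^s)}}{\sqrt{1+\delta_{2s}}}\le\sum_{j\ge1}\nrm{\h_{2j}+\h_{2j+1}}\le\nrm{\x-\x^s}+\frac1{\sqrt{2s}}\|\x-\x^{2s}\|_1 ,
\end{equation}
and \eqref{eq:main} follows.
\end{proof}

\subsection{Convergence under Condition (c)}\label{sec:c}
The proof of Theorem \ref{thm:main} is complete. We add what we can prove if the third correction is not made. The thresholding estimate below follows Foucart \cite{Fou11}; see also \cite[Lemma 2.1]{ZL}. Convergence of IHT under a condition on $\delta_{2s}$ alone is already known \cite{Fou12,Xie}, and we claim no novelty for the method.

\begin{prop}\label{prop:c}
Let $\sh=s$, $\y=\Phi\x+\e$ and $\gamma\le1$, and assume {\upshape(c)}. Then \eqref{eq:main} holds with $2^{-k/2}$ in place of $2^{-k}$ and $6\gamma$ in place of each $4\gamma$.
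\end{prop}

\begin{proof}
Take $\z=\x^s$ and $\et=\y-\Phi\z$, and let $\vu,\vv,\g$ be as in the proof of Proposition \ref{prop:sparse}. Put $\va=\z+\g$. Let $S\supseteq\supp(\z)$ have $s$ elements, and let $T$ be the set of $s$ indices retained from $\va$. Since $|S\setminus T|=|T\setminus S|$, we have $\nrm{\va_{S\setminus T}}\le\nrm{\va_{T\setminus S}}\le\nrm{\g_T}$. As $\vu=\g_T+(\g-\va)_{S\setminus T}$, it follows that
\[
  \nrm{\vu}^2\le\nrm{\g_T}^2+\big(\nrm{\g_{S\setminus T}}+\nrm{\g_T}\big)^2\le N(\g)^2,
\]
where $N$ is the seminorm defined by $N(\vec{w})^2=3\nrm{\vec{w}_T}^2+2\nrm{\vec{w}_{S\setminus T}}^2$.

Let $M=(1-\gamma)\vec{I}+\gamma E$. Its principal submatrices of order at most $2s$ have norm at most $1-\gamma+\gamma\delta_{2s}<\frac14$. Since $|S\cup\supp(\vv)|\le2s$, and since $\vv_S$ and $\vv-\vv_S$ are orthogonal and $s$-sparse,
\[
  \nrm{(M\vv)_S}\le\tfrac14\nrm{\vv},\qquad
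  \nrm{(M\vv)_T}\le\tfrac14\big(\nrm{\vv_S}+\nrm{\vv-\vv_S}\big)\le\tfrac{\sqrt2}{4}\nrm{\vv}.
\]
Thus $N(M\vv)^2\le\frac12\nrm{\vv}^2$. The columns of $\Phi$ indexed by $S\cup T$ form a matrix of norm at most $\sqrt{1+\delta_{2s}}$, so \eqref{eq:g} gives
\[
  \nrm{\vu}\le N(M\vv)+\gamma N(\Phi^\trans\et)\le2^{-1/2}\nrm{\vv}+\sqrt3\,\gamma\sqrt{1+\delta_{2s}}\,\nrm{\et}.
\]
Iterate this, note that $\sqrt3/(1-2^{-1/2})<6$, and apply \eqref{eq:tail}.
\end{proof}

\section{Counterexamples}\label{sec:examples}
Throughout this section $s=\sh=1$, $n=3$ and $\e=\vec{0}$. The iterates and the constants $\delta_t$ then depend on $\Phi$ only through $\Phi^\trans\Phi$, for which we may choose any positive definite matrix. In the first two examples $\x=\x^{2s}$, so \eqref{eq:claim} asserts that $\nrm{\x^{(k)}-\x^s}\le2^{-k}\nrm{\x^s}$.

\begin{exa}[The step-length]\label{ex:step}
Let $\Phi^\trans\Phi=(1+\delta)\vec{I}$ with $\delta\ge0$, and let $\x=(1,0,0)$. Then $\delta_2=\delta_3=\delta$ and
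\[
  \x-\x^{(k)}=\big(1-\gamma(1+\delta)\big)^k\x .
\]
If $\delta=0$ and $\gamma=3$, then (a) holds and the error is $2^k$. If $\delta=\frac12$ and $\gamma=\frac53$, then (c) holds and the error is $(3/2)^k$.
\end{exa}

\begin{exa}[The tail]\label{ex:tail}
Let
\[
  \Phi^\trans\Phi=\begin{pmatrix}1&0.1&0\\0.1&1&0\\0&0&1\end{pmatrix},\qquad\x=(2,1,0).
\]
Here $\delta_2=\delta_3=0.1$. The choice $\gamma=1$ satisfies (a) and (c), and $\gamma=0.95$ satisfies (b). For $0\le t\le2.1$, the gradient step sends $(t,0,0)$ to
\[
  \big((1-\gamma)t+2.1\gamma,\ \gamma(1.2-0.1t),\ 0\big),
\]
whose first entry is the largest in magnitude and again lies in $[0,2.1]$. So $\x^{(k)}\to(2.1,0,0)$, whereas $\x^s=(2,0,0)$. Hence \eqref{eq:claim} fails under each of the three conditions.
\end{exa}

\begin{exa}[The order of the constant]\label{ex:order}
Let $\Phi^\trans\Phi$ have ones on the diagonal and $-\delta$ elsewhere, where $0<\delta<\frac12$. Then $\delta_2=\delta$ and $\delta_3=2\delta$. Take $\delta=\frac29$ and $\gamma=1$, so that (c) holds, and let $\x=(9,0,0)$. The gradient step sends $(0,-18,0)$ to $(5,-2,-6)$, which is thresholded to $(0,0,-6)$. The squared error goes from $405$ to $117>405/4$. So \eqref{eq:step} fails under (c) for a general sparse iterate. This example does not start from $\vec{0}$, and so it does not disprove \eqref{eq:main} under (c).
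\end{exa}

Requiring $m<n$ does not rescue the claim. Take the direct sum of $\Phi$ with the $40\times41$ matrix whose columns are the unit vertices of a centred regular simplex, and pad $\x$ with zeros. The iterates are merely padded as well. The new block has $\delta_2=\frac1{40}$ and $\delta_3=\frac1{20}$, so the constants change only in the case $\delta=0$ of Example \ref{ex:step}. There (a) still holds, because $\frac3{20}<1/\sqrt{32}$.

\section{Comparison to Previous Proofs}\label{sec:comparison}
The argument in \cite{Pope} follows \cite{BD}. It splits the error between two index sets, bounds a diagonal and an off-diagonal block by separate lemmas, and recombines the pieces in two cases. Condition (c) has a proof of its own, and the tail estimate is quoted from \cite{NT}. In our proof, \eqref{eq:first} and \eqref{eq:second} replace all the work on the iteration, and the tail estimate is proved directly.

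The closest earlier proof, and the simplest we know, is Foucart's \cite{Fou12}. Inequality \eqref{eq:first} is his idea. For $\gamma=1$ our proof of Proposition \ref{prop:sparse} is his proof, and we do not claim to shorten it. For other step-lengths the usual continuation is the triangle inequality, which gives $|1-\gamma|+\gamma\delta_{3s}$ in place of $\kappa$; see \cite{HWY} for a recent use of this factor. That is not enough for Theorem \ref{thm:main}. For instance, the matrix of Example \ref{ex:order} with $\delta=\frac1{11}$ and $\gamma=\frac{10}{11}$ satisfies (b), yet
\[
  |1-\gamma|+\gamma\delta_3=\tfrac{31}{121}>\tfrac14 .
\]
One can make up the loss by partitioning supports, either as in \cite{Pope} or, as in Proposition \ref{prop:c}, together with a finer thresholding inequality of the kind in \cite{Fou11,SL,ZL}. Our simplification is that neither device is needed. The cross term in \eqref{eq:second} involves only the $2s$-sparse vector $\vu$, so expanding the square produces $\delta_{2s}$ exactly where (a) and (b) require it. We have not seen this step used for IHT before.

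Cutting a vector into sorted blocks is a standard technique. The estimate for $\h_{2j}+\h_{2j+1}$ is a case of the shifting inequality of Cai, Wang and Xu \cite{CWX}. It is what lets us keep the $\ell_1$ term of \eqref{eq:claim} unchanged.

\section{Conclusion}
The main theorem of \cite{Pope} is false as stated. With the step-length bounded and one index in the tail term changed, it holds with its original constants under (a), (b) and (c$'$), and the convergence argument consists of expanding two squares. Under the unaltered condition (c) with $\gamma\le1$ we have proved the rate $2^{-k/2}$ and the constant $6$. We have neither proved nor disproved the rate $2^{-k}$ and the constant $4$ in that case.

\end{document}
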